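# Exact Law and Sharp Self-Averaging of the Minimal Investment Risk for Gaussian Returns under Convex Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Under inequality constraints, the minimal investment risk of the mean-variance model has been studied mainly in the limit of many assets, by replica analysis or Gaussian comparison inequalities. We determine its law exactly. The scenarios are independent and Gaussian with any nonsingular covariance, the numbers $N$ of assets and $p$ of scenarios are arbitrary, and the admissible portfolios form any closed convex set that excludes zero. The law is expressed through the distance of one Gaussian vector from a dual convex set. When $p$ is randomized in an explicit way, the Gaussian comparison for this model becomes an identity in law. The identity allows convex costs, and it covers the optimal portfolio of least norm whenever the optimum is attained.

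For fixed $p\ge N$, the minimal risk and the concentrated investment level are, with high probability, within relative error $O(m^{-1/2})$ of explicit deterministic values. Here $m\ge p-N$ is an effective number of degrees of freedom, and the constants are universal. This order is exact for the minimal risk, which is asymptotically normal as $m\to\infty$. In particular, both indicators are self-averaging as soon as $p-N\to\infty$, however slowly.

## 1. Introduction

An investor who follows the mean-variance rule of Markowitz [1] minimizes a risk computed from finitely many scenarios. Both the minimal risk and the portfolio that attains it are therefore random. One would like to know their typical values, the size of their fluctuations and, if possible, their laws.

These questions have been studied with the methods of statistical mechanics. Ciliberti and Mézard applied replica analysis to the mean-absolute deviation model [2]. Shinzato examined the self-averaging property on which such calculations rest [3]. For independent standard normal returns, a budget constraint and $\alpha=p/N>1$, he used replicas and the Chernoff inequality to argue that the minimal risk per asset concentrates at $(\alpha-1)/2$. He also obtained the value $\alpha/(\alpha-1)$ for the concentrated investment level, and he listed short-selling restrictions, position limits and correlated returns as open cases. Kondor, Papp and Caccioli gave a replica solution of the model without short sales [4]. Bartolucci, Caccioli, Caravelli and Vivo used replicas to study large deviations of the minimal loss in linear regression [5].

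Rigorous results are of three kinds.

- Under linear equality constraints, Wishart theory gives exact laws [6, 7].
- For general convex constraints, the main tool is Gordon's inequality [8], developed by Stojnic and by Thrampoulidis, Oymak and Hassibi into the convex Gaussian min-max theorem (CGMT) [9, 10]. Celentano, Montanari and Wei used it for the Lasso [11]. Han used it for least squares under an arbitrary convex constraint, and remarked that an optimal error bound seems to need new ideas [12].
- The probability that the minimal risk is zero is given exactly by integral geometry, from Wendel's formula [13] to the conic theory of Amelunxen, Lotz, McCoy and Tropp [14, 15].

Although the CGMT identifies limits, it is an inequality and does not give the law of the minimal risk. Its direct application also fails near the critical point $p=N$. Integral geometry is exact, but it addresses only the risk level zero.

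In this paper we give an exact theory at every positive risk level. We assume independent Gaussian scenarios and a closed convex constraint set that excludes zero.

- Theorem 1 gives the law of the minimal risk for all $N$ and $p$.
- Theorem 2 turns the CGMT for this model into an identity by randomizing $p$. Random sample sizes were used earlier by Dereziński, Liang and Mahoney to obtain exact formulas for minimum-norm least squares [16].
- Theorem 3 proves self-averaging with the optimal error, together with a central limit theorem. It holds for all $p\ge N$, and for $p<N$ under an explicit condition.

Section 2 sets up the model, and Section 3 collects the tools. Section 4 states the results and compares them with earlier ones. Section 5 discusses what remains open. The proofs of the theorems are in the appendices.

## 2. Model setting

### 2.1. Mean-variance portfolio selection with convex constraints

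Let the centered return vectors $x_1,x_2,\dots\in\mathbb R^N$ be independent with law $N(0,\Sigma)$, where $\Sigma$ is nonsingular. Let $W\subset\mathbb R^N$ be nonempty, closed and convex, with $0\notin W$. For example, $W$ may impose the budget $\sum_k w_k=N$ together with limits on positions, leverage or expected return. As in [3], the minimal investment risk per asset is
$$
\varepsilon=\frac1{2N^2}\inf_{w\in W}\sum_{\mu=1}^p\langle x_\mu,w\rangle^2 .
$$
For a minimizer $w^*$ we put $q_w=\langle w^*,\Sigma w^*\rangle/N$. When $\Sigma=I$, this is the concentrated investment level of [3]. In general, $\alpha q_w/2$ is the expected risk per asset of $w^*$ on $p$ fresh scenarios.

We remove the covariance by putting $K=\Sigma^{1/2}W$. Let $G_p$ consist of the first $p$ rows of an infinite standard Gaussian matrix with $N$ columns. Define
$$
V_p=\inf_{w\in K}|G_pw|,\qquad V_0=0,
$$
and let $w_p$ denote a minimizer. Then
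$$
\varepsilon=\frac{V_p^2}{2N^2},\qquad q_w=\frac{|w_p|^2}{N}.
$$
Throughout, $K$ is nonempty, closed and convex, and $0\notin K$. A polytope means the convex hull of finitely many points.

### 2.2. The number of scenarios needed to reach a risk level

The sequence $V_p$ is nondecreasing and tends to infinity almost surely. For $t>0$ let
$$
T_t=\min\{p:V_p\ge t\}.
$$
Then
$$
\Pr[V_p\ge t]=\Pr[T_t\le p].\tag{1}
$$
Thus the laws of the variables $T_t$ determine the law of the minimal risk for every $p$.

### 2.3. The Gaussian comparison approach

Let $g\in\mathbb R^N$ and $g'\in\mathbb R^p$ be independent standard Gaussian vectors. The CGMT bounds each tail of $V_p$ by twice the corresponding tail of
$$
\inf_{w\in K}\big(|g'|\,|w|+\langle g,w\rangle\big)_+ .\tag{2}
$$
The two laws can be very different. Under the budget constraint alone, $V_p^2$ is a multiple of $\chi^2_{p-N+1}$, so it is self-averaging whenever $p-N\to\infty$. If also $p-N=o(\sqrt N)$, then (2) vanishes with probability tending to $1/2$.

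## 3. Preliminaries

We write $\varphi$ and $\Phi$ for the standard normal density and distribution function, and $f_k$ and $F_k$ for those of $\chi_k^2$. We set $\chi_0^2=0$ and $F_0=1$. The Euclidean projection onto a closed convex set $Q$ is $P_Q$.

### 3.1. Gaussian inequalities

We use four standard facts about a standard Gaussian vector $g$ and a locally Lipschitz function $f=f(g)$.

**(G1)** We have $\operatorname{Var}f\le E|\nabla f|^2$. If $f$ is 1-Lipschitz, then $\Pr[|f-Ef|>\lambda]\le2e^{-\lambda^2/2}$.

**(G2)** We have $Ee^{f-Ef}\le E\exp(\pi^2|\nabla f|^2/8)$ [17].

**(G3)** Let $y$ be a Lipschitz vector field and $J=\langle g,y\rangle-\operatorname{div}y$. Then $E[Jf]=E\langle y,\nabla f\rangle$ whenever $\nabla f$ is Lipschitz, and $EJ^2=E|y|^2+E\operatorname{tr}[(\nabla y)^2]$ [18].

**(G4)** If $\nabla f$ is 1-Lipschitz, the Kolmogorov distance between the standardized $f$ and $N(0,1)$ is at most $2\sqrt5\,(E|\nabla f|^4)^{1/4}/\operatorname{Var}f$. This is Chatterjee's second-order Poincaré inequality [19], extended from $C^2$ functions by mollification.

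### 3.2. The dual set

Let
$$
K^*=\{y:\langle y,w\rangle\ge1\text{ for all }w\in K\}.
$$
This set is nonempty, closed and convex. For $t>0$ define
$$
y_t=P_{tK^*}(g),\qquad D_t=|y_t-g|,\qquad M_t=\langle y_t,y_t-g\rangle .
$$
When $M_t>0$, put
$$
\omega_t=\frac{t\,(y_t-g)}{M_t}.
$$
This vector will play the role of the optimal portfolio. We also use
$$
\psi_t(g)=\max_{y\in tK^*}\Big(\langle g,y\rangle-\frac{|y|^2}2\Big)=\frac{|g|^2-D_t^2}{2}.
$$
Its gradient is $y_t$. Almost everywhere, $\nabla y_t$ is symmetric with eigenvalues in $[0,1]$.

**Lemma 1.**

1. *For $r\ge0$, we have $D_t\le r$ if and only if $\inf_{w\in K}(r|w|+\langle g,w\rangle)\ge t$. Hence*
$$
D_t=\Big(\sup_{w\in K}\frac{t-\langle g,w\rangle}{|w|}\Big)_+ .\tag{3}
$$
2. *We have $M_t\ge0$ and $t\,\partial_tD_t^2=2M_t$.*
3. *Let $Q$ be closed and convex, and let $\bar w$ be the point of its affine hull nearest to $0$. For $z>0$ and $x\in\mathbb R^N$,*
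$$
|P_Q(zx)-P_Q(x)|\le|z-1|\,|P_Q(x)-\bar w|\le|z-1|\,|P_Q(x)|.\tag{4}
$$

*Proof.* The inequality $D_t\le r$ says that $\max_{|x|\le r}\inf_{w\in K}\langle g+x,w\rangle\ge t$. The minimax theorem gives the first statement.

Since $2y_t\in tK^*$, the variational inequality for the projection gives $M_t\ge0$. Differentiating $D_t^2=t^2\operatorname{dist}(g/t,K^*)^2$ gives the rest of the second statement.

For the third, let $w=P_Q(x)$. Then $w=P_Q(w+z(x-w))$. Adding a multiple of $\bar w$ to the argument does not change the projection, so $w=P_Q(zx+(1-z)(w-\bar w))$. Now use that $P_Q$ is 1-Lipschitz and that $w-\bar w\perp\bar w$. ∎

### 3.3. The deterministic values

Define
$$
\Delta(t)=ED_t^2,\qquad m(t)=EM_t,\qquad a(t)=E|y_t|^2,\qquad v(t)=\operatorname{Var}(D_t^2)-2\Delta(t).
$$

**Lemma 2.** *For every $t>0$,*
$$
a=N-\Delta+2m,\qquad \Delta-N\le m\le\min(a,\Delta),\qquad m\le v=4\operatorname{Var}\psi_t-2a\le2a .\tag{5}
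$$

*Proof.* Let $k=E\langle g,y_t\rangle=E\operatorname{div}y_t$, so that $0\le k\le N$. Then $m=a-k$ and $\Delta=N-2k+a$, which give the first two claims.

Integration by parts gives $\operatorname{Cov}(|g|^2,\psi_t)=k$. Hence $\operatorname{Var}(D_t^2)=2N-4k+4\operatorname{Var}\psi_t$, and so $v=4\operatorname{Var}\psi_t-2a$. By (G1), $v\le2a$.

Finally, apply (G3) with $y=y_t$. It gives $EJ=0$, $E[J\psi_t]=a$ and $EJ^2\le a+k=2a-m$. By the Cauchy–Schwarz inequality,
$$
\operatorname{Var}\psi_t\ge\frac{a^2}{2a-m}\ge\frac a2+\frac m4 .
$$
Thus $v\ge m$. ∎

By (3), $\Delta$ is convex, nondecreasing and unbounded. Its limit $\delta=\Delta(0+)$ is the statistical dimension [14] of the closed cone generated by $K$. This cone lies in a half-space, so $\delta\le N-\frac12$.

For $p>\delta$, let $t_p$ be the unique solution of
$$
\Delta(t_p)=p.\tag{6}
$$
From now on, $m$, $a$ and $v$ without an argument denote the values at $t_p$. Define
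$$
\varepsilon_*=\frac{t_p^2}{2N^2},\qquad \tau=\frac{t_p}m,\qquad q_*=\frac{p\,\tau^2}{N}.\tag{7}
$$
Since $t\Delta'(t)=2m(t)$, convexity and Lemma 2 give
$$
\max\Big(p-N,\ \frac{p-\delta}2\Big)\le m\le p .\tag{8}
$$

## 4. Exact analysis and self-averaging

### 4.1. Similarity to conic integral geometry

Suppose that $K$ is compact. Then $V_p>0$ exactly when $\ker G_p$ misses $K$. The Crofton formula expresses the probability of this event through the intrinsic volumes of the cone generated by $K$. The Steiner formula says that the squared norm of the projection of $g$ onto this cone is a mixture of chi-square variables, with the same intrinsic volumes as weights [14, 15].

Together, these formulas describe the first $p$ at which the risk becomes positive. Theorem 1 shows that the description persists at every level $t>0$, with $D_t$ in place of the norm of the projection.

### 4.2. Main results

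Let $B$ take the values $0$ and $1$ with equal probability, independently of everything else. For a random integer $S\ge0$, let $\chi_S^2$ denote a sum of $S$ squared standard normal variables that are independent of each other and of $S$.

**Theorem 1 (exact law).** *Let $K\subset\mathbb R^N$ be nonempty, closed and convex, with $0\notin K$. For every $t>0$,*
$$
\chi^2_{\,T_t-B}\ \overset{d}{=}\ D_t^2 .\tag{9}
$$
*Equivalently, for every $r>0$,*
$$
\sum_{p\ge1}f_{p+1}(r^2)\Pr[V_p\ge t]=\Pr[D_t\le r].\tag{10}
$$
*Consequently $ET_t=\Delta(t)+\frac12$ and $\operatorname{Var}T_t=v(t)-\frac14$, and for all $z>0$,*
$$
Ez^{T_t}=\frac{2z}{1+z}\,E\exp\Big(\frac{1-z^{-2}}2\,D_t^2\Big).\tag{11}
$$

Equations (1) and (11) determine the law of $\varepsilon$ for every $N$ and $p$.

For the next theorem, fix $r>0$. Let $\Pi$ be a random number of scenarios, independent of the returns, with
$$
\Pr[\Pi=p]=f_{p+1}(r^2)\quad(p\ge1),\qquad\Pr[\Pi=0]=\Phi(-r).
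$$
By (A.3) below, this is a probability law, and $(\Pi-r^2)/(\sqrt2\,r)$ is asymptotically standard normal as $r\to\infty$. Define two random convex functions,
$$
\sigma(w)=|G_\Pi w|,\qquad\tilde\sigma(w)=\big(r|w|+\langle g,w\rangle\big)_+ .
$$

**Theorem 2 (the comparison as an identity).** *Let $Q\subset\mathbb R^N$ be nonempty, closed and convex. Let $U:Q\times[0,\infty)\to\mathbb R$ be continuous, convex, and nondecreasing in its last variable. Then*
$$
\inf_{w\in Q}U(w,\sigma(w))\ \overset d=\ \inf_{w\in Q}U(w,\tilde\sigma(w)).
$$
*If both infima are attained almost surely, and $w^*$ and $\tilde w^*$ are the minimizers of least norm, then*
$$
(w^*,\sigma(w^*))\overset d=(\tilde w^*,\tilde\sigma(\tilde w^*)).
$$

The choice $U(w,s)=s^2+R(w)$ with $R$ convex covers expected-return terms and convex transaction costs. Fixing one coordinate of $w$ gives penalized least squares with Gaussian design and Gaussian noise, including the Lasso.

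For fixed $p$, the optimal portfolio is described as follows. Put $\mathsf P(M;k)=e^{-M}M^k/k!$ for $k\ge0$, and $\mathsf P(M;k)=0$ for $k<0$. If $K$ is a polytope, let $d(w)$ be the dimension of the face that contains $w$ in its relative interior. Integrands involving $\omega_t$ are read as zero when $M_t=0$.

**Proposition 1.** *Let $p\ge1$. Almost surely on $\{V_p>0\}$, the minimizer $w_p$ exists and is unique. If $M_t>0$, then $\omega_t=P_K(-tg/M_t)$. For every Borel function $h\ge0$,*
$$
E\big[h(w_p,V_p);\,V_p>0\big]\le\int_0^\infty E\Big[\sqrt{M_t}\;h(\omega_t,t)\Big]\frac{dt}t .\tag{12}
$$
*If $K$ is a polytope and $Y\sim\chi^2_{p+1}$ is independent of $G_p$, then for every Borel function $h\ge0$,*
$$
E\big[h(w_p,V_p,Y);\,V_p>0\big]=\int_0^\infty E\Big[2M_t\,\mathsf P\big(M_t;\,p-1-d(\omega_t)\big)\,h(\omega_t,t,D_t^2)\Big]\frac{dt}t .\tag{13}
$$

We now turn to self-averaging. Let $\bar w$ be the point of the affine hull of $K$ nearest to $0$, and put $\mathcal E=E|P_K(\tau g)-\bar w|$.

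**Theorem 3 (sharp self-averaging).** *Let $K$ be as in Theorem 1. Suppose that $p>\delta$ and that, for some $A\ge0$,*
$$
N-p\le Am .\tag{14}
$$
*There are constants $c,C>0$, depending only on $A$, for which the following hold.*

*(a) Let $0\le\lambda\le c\sqrt m$, and let $h:\mathbb R^N\to\mathbb R$ be 1-Lipschitz. With probability at least $1-Ce^{-c\lambda^2}$, the minimizer exists and is unique, and*
$$
\Big|\frac{\varepsilon}{\varepsilon_*}-1\Big|\le\frac\lambda{\sqrt m},\qquad
\Big|\frac{q_w}{q_*}-1\Big|\le\frac\lambda{\sqrt m},\qquad
\big|h(w_p)-Eh(P_K(\tau g))\big|\le\lambda\Big(\tau+\frac{\mathcal E}{\sqrt m}\Big).
$$
*If $K$ is a polytope, the inequality $|p-d(w_p)-m|\le\lambda\sqrt m$ may be added to this event.*

*(b) We have $m\le v\le(4+2A)m$. Along any sequence of problems with $A$ fixed and $m\to\infty$,*
$$
\frac m{\sqrt v}\Big(\frac\varepsilon{\varepsilon_*}-1\Big)\longrightarrow N(0,1)\quad\text{in law}.
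$$

*(c) For $0<\eta\le\frac12$, we have $\Pr[\,|\varepsilon/\varepsilon_*-1|\le\eta\,]\le C\eta\sqrt m$.*

For fixed $A$, parts (a) and (c) show that $\varepsilon/\varepsilon_*\to1$ in probability if and only if $m\to\infty$.

When $p\ge N$, the hypotheses hold with $A=0$, and $m\ge p-N$. Hence **both indicators are self-averaging whenever $p-N\to\infty$, uniformly over the covariance and the convex constraint set.** By (8), the hypotheses also hold when $p-\delta\ge\gamma N$ for some $\gamma>0$, with $A=2/\gamma$.

### 4.3. Comparison with results obtained by other approaches

**Replica analysis.** Take $\Sigma=I$ and impose only the budget constraint. Then $K^*$ is a half-line and
$$
D_t^2=\chi^2_{N-1}+\big(t/\sqrt N-Z\big)_+^2,
$$
where $Z$ is an independent standard normal variable. If $p-N\to\infty$, then both $t_p^2/N$ and $m$ equal $p-N+o(1)$. Thus $\varepsilon_*\sim(\alpha-1)/2$ and $q_*\sim\alpha/(\alpha-1)$, as in [3].

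Equation (6) is therefore a finite-size counterpart of the replica equation. Theorem 1 gives it an exact meaning: the expected number of scenarios needed to reach the risk $\varepsilon_*$ is $p+\frac12$.

In this example $q_w\overset d=1+\chi^2_{N-1}/\chi^2_{p-N+2}$, with independent numerator and denominator (see Appendix A). So the order $m^{-1/2}$ cannot be improved in general for $q_w$ either.

**The operations research approach.** Minimizing the expected risk gives $\varepsilon^{\rm OR}=p\operatorname{dist}(0,K)^2/(2N^2)$, and $E\varepsilon\le\varepsilon^{\rm OR}\le\alpha q_w/2$. By (7),
$$
\frac{\alpha q_*}2=\Big(\frac pm\Big)^2\varepsilon_* .
$$
Under the hypotheses of Theorem 3, the risk on fresh scenarios therefore exceeds the minimal risk by the factor $(p/m)^2$, up to relative error $O(m^{-1/2})$. For a polytope, $m$ may be replaced by the observable number $p-d(w_p)$. This is the familiar generalized cross-validation correction, here valid up to the critical point $p=N$.

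**Constrained least squares.** Consider regression with standard Gaussian design, Gaussian noise of level $s_0$, and a true parameter $\beta_0$ in a closed convex set $\mathcal K$. This is the case $K=\{s_0\}\times(\beta_0-\mathcal K)$, and the estimation error is $|w_p-\bar w|$. Theorem 3 shows that it equals $\mathcal E$ up to relative error $O(m^{-1/2}+\tau/\mathcal E)$.

In contrast to [12], no logarithmic factor appears and the estimation error need not be bounded. On the other hand, [12] allows non-Gaussian noise and $N\gg p$, which Theorem 3 does not.

### 4.4. An explicit example

Take $\Sigma=I$, impose the budget constraint and forbid short sales. With $\kappa=t/N$,
$$
tK^*=\{y:y_k\ge\kappa\text{ for all }k\},\qquad D_t^2=\sum_{k=1}^N(\kappa-g_k)_+^2 .
$$
Equations (6) and (7) become
$$
\alpha=(1+\kappa^2)\Phi(\kappa)+\kappa\varphi(\kappa),\qquad
\varepsilon_*=\frac{\kappa^2}2,\qquad
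q_*=\frac{\alpha}{(\kappa\Phi(\kappa)+\varphi(\kappa))^2}.
$$
This agrees with the replica solution of [4]. Here $\delta=N/2$, so Theorem 3 applies for every fixed $\alpha>1/2$.

Theorem 1 also solves this model at finite size. Let $T^{(1)},\dots,T^{(N)}$ be independent copies of the first time at which a running sum of squared standard normal variables reaches $\kappa^2$. The expectation in (11) factorizes over the assets. Comparing with the case $N=1$ gives, for all $N$, $p$ and $\kappa>0$,
$$
\Pr\Big[\varepsilon\ge\frac{\kappa^2}2\Big]=\Pr\Big[T^{(1)}+\dots+T^{(N)}-\operatorname{Bin}\big(N-1,\tfrac12\big)\le p\Big],\tag{15}
$$
where the binomial variable is independent of the $T^{(k)}$.

As $\kappa\downarrow0$, (15) becomes Wendel's formula [13]. For $N=2$ and $p=1$ it gives $2\Phi(-\kappa)^2$, which is the probability that both returns exceed $\kappa$ or both lie below $-\kappa$.

## 5. Summary and future work

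For independent Gaussian scenarios and closed convex constraints that exclude zero, we obtained the exact law of the minimal investment risk. We also showed that, with a randomized number of scenarios, the problem is equivalent in law to a problem driven by one Gaussian vector. For $p>\delta$ under condition (14), and in particular for all $p\ge N$, these formulas give the typical values of both indicators, the optimal order of their fluctuations, and a central limit theorem for the risk.

Three questions remain. First, Theorem 3 does not cover $N-p\gg m$, although Theorems 1 and 2 do. Second, the exact formulas use both the Gaussian law and the Euclidean norm, and we do not know analogues for the mean-absolute deviation or the expected shortfall. Third, it would be interesting to know whether (10) survives as an inequality for nonconvex constraints, with $D_t$ defined by (3).

## Appendix A. Proofs of Proposition 1 and Theorem 1

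Write $G=G_p$.

### A.1. Uniqueness

If $K$ is compact, then $V_p$ is a Lipschitz function of $G$, so it is differentiable almost everywhere. Consider a point of differentiability at which $V_p>0$. All minimizers $w$ have the same image $Gw$, namely the point of $GK$ nearest to $0$. Put $u=Gw/|Gw|$.

The function $G'\mapsto|G'w|$ touches $V_p$ from above at $G$. Hence $\nabla V_p=uw^{\rm T}$, which determines $w$. For unbounded $K$, applying this to the intersections of $K$ with balls of integer radius shows that there is at most one minimizer.

### A.2. The formula for a polytope

Let $F$ be the relative interior of a face of $K$, let $L$ be its affine hull, and let $d=\dim L$. The cone
$$
\mathcal N=\{y:\langle y,w'-w\rangle\ge0\text{ for all }w'\in K\}
$$
is the same for all $w\in F$. We compute the contribution of $\{w_p\in F\}$ to the left side of (13).

A minimizer in $F$ also minimizes $|Gw|$ over $L$. If $0\in L$ or $d\ge p$, that minimum is zero almost surely, so $F$ contributes nothing. Otherwise write $L=be+H$, where $H$ is a linear subspace, $e\perp H$ is a unit vector and $b>0$. Put $n=p-d\ge1$.

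**Least squares on $L$.** The minimizer over $L$ is $w=b(e+\beta)$, where $-\beta\in H$ is the coefficient vector in the regression of $Ge$ on $G|_H$. The norm $\ell$ of the residual has law $\chi_n$ and is independent of $\beta$. With $u=Gw/|Gw|$,
$$
|Gw|=b\ell,\qquad y:=G^{\rm T}u=\ell e+\xi .
$$
Here $\xi$ is standard Gaussian in $(H+\mathbb Re)^\perp$ and independent of $(\beta,\ell)$. This is because the restriction of $G$ to that subspace is independent of its restriction to $H+\mathbb Re$.

Given $G|_H$, the vector $\beta$ is centered Gaussian, and its covariance is the inverse of a $d\times d$ Wishart matrix with $p$ degrees of freedom. For a fixed unit vector, the quadratic form of this inverse has the law of $1/\chi^2_{p-d+1}$ [6]. By rotation invariance we may therefore write
$$
\beta=Z/s,
$$
where $Z$ is standard Gaussian in $H$, $s\sim\chi_{n+1}$, and $Z,s,\ell,\xi$ are independent. The variable $s^2+|Z|^2$ has law $\chi^2_{p+1}$ and is independent of $(Z/s,\ell,\xi)$, so we may use it as $Y$.

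By the first-order condition, $w$ is a minimizer over $K$ lying in $F$ exactly when $w\in F$ and $y\in\mathcal N$. The contribution of $F$ is therefore
$$
E\big[h(w,\,b\ell,\,s^2+|Z|^2);\ w\in F,\ y\in\mathcal N\big].\tag{A.1}
$$

**Change of variables.** By the duplication formula for the gamma function, the joint density of $(s,\ell)$ is
$$
\sqrt{\frac2\pi}\,\frac{s^n\ell^{n-1}}{(n-1)!}\,e^{-(s^2+\ell^2)/2}=2s\,\mathsf P(s\ell;\,n-1)\,\varphi(\ell-s).\tag{A.2}
$$
Make the linear substitution
$$
t=b\ell,\qquad g=(\ell-s)e-Z+\xi=y-\frac sb\,w .
$$
Then $ds\,d\ell\,dZ\,d\xi=b^{-1}dt\,dg$ and $s/b=s\ell/t$. The factor $\varphi(\ell-s)$ combines with the densities of $Z$ and $\xi$ to give the standard Gaussian density $\varphi_N(g)$. The measure in (A.1) becomes
$$
2s\ell\;\mathsf P(s\ell;\,p-1-d)\;\varphi_N(g)\,dg\,\frac{dt}t .
$$

**The domain of integration.** Suppose that $s,\ell>0$, $w\in F$ and $y\in\mathcal N$. Since $\langle y,w\rangle=t$, we have $y\in tK^*$. For every $y'\in tK^*$,
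$$
\langle y'-y,\,y-g\rangle=\frac sb\big(\langle y',w\rangle-t\big)\ge0 .
$$
Thus $y=y_t$. It follows that $M_t=s\ell$, $\omega_t=w$ and $D_t^2=s^2+|Z|^2$.

Conversely, suppose that $D_t>0$. The set $tK^*$ is defined by one linear inequality for each vertex of $K$. By the optimality conditions for the projection, $y_t-g$ is a nonzero nonnegative combination of vertices at which $\langle y_t,\cdot\rangle=t$. So $y_t-g=xw$ with $x>0$, $w\in K$ and $\langle y_t,w\rangle=t$. Hence $M_t=xt>0$ and $\omega_t=w$.

Let $F$ be the relatively open face containing $w$. Since $w$ minimizes $\langle y_t,\cdot\rangle$ on $K$, we have $y_t\in\mathcal N$. This linear function equals $t$ on all of $L$, so $0\notin L$. The pair $(t,g)$ then arises from
$$
s=xb,\qquad \ell=t/b,\qquad Z=x(w-be),\qquad \xi=y_t-\ell e .
$$

The domain is therefore exactly $\{t>0,\ M_t>0,\ \omega_t\in F\}$. Faces with $d\ge p$ contribute zero to both sides of (13). Summing over the faces proves (13).

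Moreover, $\omega_t+tg/M_t=y_t/x\in\mathcal N$, which means that $\omega_t=P_K(-tg/M_t)$. The Poisson bound $\max_k\mathsf P(M;k)\le(2eM)^{-1/2}$ [20] gives $2M\,\mathsf P(M;k)\le\sqrt M$. Hence (12) holds for polytopes.

### A.3. General convex sets

Let $K_j$ be increasing polytopes whose union is dense in $K$, and mark their quantities with a superscript $j$. Then $V_p^j\downarrow V_p$ and $K_j^*\downarrow K^*$. Therefore
$$
y_t^j\to y_t,\qquad D_t^j\uparrow D_t,\qquad M_t^j\to M_t .
$$
If $M_t>0$, then $\omega_t^j\to\omega_t$, and the identity $\omega_t=P_K(-tg/M_t)$ passes to the limit.

To prove existence of the minimizer, use $M_t^j=tD_t^j/|\omega_t^j|$ in (12). For $0<t'<t''$ and $R>0$,
$$
\Pr\big[t'<V_p^j<t'',\ |w_p^j|>R\big]\le R^{-1/2}\int_{t'}^{t''}E\sqrt{tD_t}\,\frac{dt}t .
$$
By Fatou's lemma, the event that $V_p>0$ and $|w_p^j|\to\infty$ has probability zero. So, almost surely on $\{V_p>0\}$, a subsequence of $w_p^j$ converges to a minimizer, which is unique by A.1. A closed convex function with a unique minimizer has bounded sublevel sets. Hence the whole sequence converges to $w_p$.

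Now let $h\ge0$ be continuous with compact support in $\mathbb R^N\times(0,\infty)$. Since $(M_t^j)^{1/2}\le|g|+D_t$, dominated convergence gives (12) for this $h$. Both sides of (12) are integrals against locally finite measures, so the inequality extends to all Borel $h\ge0$. This proves Proposition 1. ∎

### A.4. Proof of Theorem 1

First let $K$ be a polytope. Fix $t_0>0$ and apply (13) to the function $1_{\{V_p\ge t_0\}}\,k(Y)$, where $k\ge0$ is Borel. Sum over $p\ge1$. The Poisson probabilities add up to one, and $2M_t\,dt/t=d(D_t^2)$ by Lemma 1. Hence
$$
\int_0^\infty k(x)\sum_{p\ge1}f_{p+1}(x)\Pr[V_p\ge t_0]\,dx=E\int_{D_{t_0}^2}^\infty k(x)\,dx .
$$
This proves (10) for almost every $r$. The left side of (10) is continuous in $r$ and the right side is right-continuous, so it holds for every $r>0$.

For general $K$, the events $\{V_p^j\ge t\}$ decrease to $\{V_p\ge t\}$, and the events $\{D_t^j\le r\}$ decrease to $\{D_t\le r\}$. So (10) passes to the limit.

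Integration by parts gives $F_k-F_{k+2}=2f_{k+2}$ for $k\ge0$. By telescoping,
$$
\sum_{p\ge n}f_{p+1}=\tfrac12\,(F_{n-1}+F_n)\qquad(n\ge1).\tag{A.3}
$$
By (1) and (A.3), the left side of (10) equals $\frac12E[F_{T_t-1}(r^2)+F_{T_t}(r^2)]$. This is (9).

The remaining formulas follow from $E\chi_k^2=k$, $\operatorname{Var}\chi_k^2=2k$ and $E\exp\big(\frac12(1-z^{-2})\chi_k^2\big)=z^k$. ∎

## Appendix B. Proof of Theorem 2

**Values.** Fix $x\in\mathbb R$ and let
$$
K=\operatorname{closure}\{w/s:\ w\in Q,\ s>0,\ U(w,s)<x\}.
$$
This set is convex, because the perspective map preserves convexity. The function $\sigma$ is continuous and positively homogeneous, and $U$ is continuous and nondecreasing in $s$. Therefore
$$
\inf_QU(w,\sigma(w))<x\iff\inf_K\sigma<1 ,
$$
and the same holds for $\tilde\sigma$.

If $K$ is empty, both events are impossible. If $0\in K$, both are certain. Otherwise (10) and Lemma 1 give
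$$
\Pr\Big[\inf_K\sigma\ge1\Big]=\sum_{p\ge1}f_{p+1}(r^2)\Pr[V_p\ge1]=\Pr[D_1\le r]=\Pr\Big[\inf_K\tilde\sigma\ge1\Big].
$$
Thus the two optimal values have the same law.

**Minimizers.** Suppose first that $Q$ is compact and that both problems have unique minimizers. For $\theta\in\mathbb R^N$ and $\kappa\ge0$, the function $h(w,s)=e^{\langle\theta,w\rangle+\kappa s}$ is positive, convex and nondecreasing in $s$. For $\eta\ge0$, let $X_\eta$ and $\tilde X_\eta$ be the two optimal values for $U+\eta h$. They have the same law by the first part. Tonelli's theorem gives
$$
E[X_\eta-X_0]=\int_{\mathbb R}\big(\Pr[X_\eta>x]-\Pr[X_0>x]\big)\,dx=E[\tilde X_\eta-\tilde X_0].
$$

If $w^\eta$ is a minimizer of the perturbed problem, then
$$
h(w^\eta,\sigma(w^\eta))\le\frac{X_\eta-X_0}\eta\le h(w^*,\sigma(w^*)).
$$
As $\eta\downarrow0$, compactness and uniqueness give $w^\eta\to w^*$. The quotient increases as $\eta\downarrow0$, because $X_\eta$ is concave in $\eta$. The same holds for the second problem, so monotone convergence gives
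$$
Eh(w^*,\sigma(w^*))=Eh(\tilde w^*,\tilde\sigma(\tilde w^*)).
$$
The right side is finite, since $Q$ is bounded. The two Laplace transforms are thus finite and equal on an open set, and the laws agree.

In general, apply this to $U+|w|^2/j$ on $Q\cap\{|w|\le j\}$. Its minimizer $w^{(j)}$ is unique by strict convexity. For $j\ge|w^*|$, comparison with $w^*$ shows that $|w^{(j)}|\le|w^*|$ and that $w^{(j)}$ is a minimizing sequence. Hence $w^{(j)}\to w^*$. The same holds for the second problem, and equality in law passes to the limit. ∎

## Appendix C. Proof of Theorem 3

The constants $c$, $C$ and those implicit in $O(\cdot)$ depend only on $A$. By (5), (8) and (14),
$$
|N-p|\le(1+A)m,\qquad m\le a\le(2+A)m,\qquad m\le v\le(4+2A)m .
$$

### C.1. Dependence on the risk level

Let $t=t_pe^u$ with $|u|\le1$. Since $y_t(g)=e^uy_{t_p}(e^{-u}g)$, inequality (4) gives
$$
|y_t-y_{t_p}|\le4|u|\,|y_{t_p}|.
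$$
Using this directly, and then in (G1) for $\psi_t-\psi_{t_p}$, we obtain
$$
a(t)=a+O(m|u|),\qquad\operatorname{Var}\psi_t=\operatorname{Var}\psi_{t_p}+O(m|u|).\tag{C.1}
$$
By (5), $\frac d{du}(\Delta(t)-N)=2m(t)=(\Delta(t)-N)+a(t)$. Gronwall's inequality gives $\Delta(t)=p+O(m|u|)$. Substituting this back yields
$$
m(t)=m+O(m|u|),\qquad\Delta(t)=p+2mu+O(mu^2).\tag{C.2}
$$

If $|\varepsilon/\varepsilon_*-1|\le\eta\le\frac12$, then $|\log(V_p/t_p)|\le\eta$. Since $E\sqrt{M_t}\le\sqrt{m(t)}\le C\sqrt m$, part (c) follows from (12).

For the other parts we may assume $m\ge1$. The function $|y_t|$ is 1-Lipschitz in $g$, so (G1) gives $\log Ee^{\kappa|y_t|^2}\le C\kappa m$ for $0\le\kappa\le\frac18$. Both $\psi_t$ and $M_t=\frac12|y_t|^2-\psi_t$ have gradients bounded by $2|y_t|$. Hence (G2) gives
$$
\log Ee^{\theta(f-Ef)}\le Cm\theta^2\qquad\text{for }f\in\{\psi_t,M_t\},\ |\theta|\le c.\tag{C.3}
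$$

### C.2. Chernoff inequality for the minimal risk

Put $S_t=T_t-B$. In (11), substitute $D_t^2=|g|^2-2\psi_t(g)$ and absorb the term $|g|^2$ into the Gaussian density. Since $\psi_t(zg)=z^2\psi_{t/z}(g)$,
$$
Ez^{S_t}=z^N\,E\exp\big(-(z^2-1)\,\psi_{t/z}\big).
$$

Let $z=e^\zeta$ and $t=t_pe^u$, with $|u|,|\zeta|\le c$. Define
$$
\Lambda=\log E\exp\big(-(z^2-1)(\psi_{t/z}-E\psi_{t/z})\big).
$$
We have $(z^2-1)/2=\zeta+\zeta^2+O(|\zeta|^3)$. By (C.2),
$$
2E\psi_{t/z}=N-\Delta(t/z)=N-p-2m(u-\zeta)+O\big(m(u-\zeta)^2\big).
$$
Using $a=N-p+2m$, we find
$$
\log Ee^{\zeta(S_t-p)}=2mu\zeta-a\zeta^2+\Lambda+O\big(m|\zeta|(|u|+|\zeta|)^2\big).\tag{C.4}
$$

By (C.3), $\Lambda\le Cm\zeta^2$. Take $\zeta=-\gamma u$ with a small constant $\gamma>0$. Then (C.4) is at most $-\gamma mu^2$ for $|u|\le c$.

For $u>0$ we have $\Pr[V_p\ge t]\le\Pr[S_t\le p]$. For $u<0$ we have $\Pr[V_p<t]\le\Pr[S_t\ge p]$. In each case the right side is at most $Ee^{\zeta(S_t-p)}$. Therefore
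$$
\Pr\Big[\,|\log(V_p/t_p)|>\frac{\lambda}{\sqrt m}\,\Big]\le2e^{-c\lambda^2}\qquad(0\le\lambda\le c\sqrt m),\tag{C.5}
$$
where the event includes $V_p=0$.

### C.3. Central limit theorem

We use the second-order Poincaré inequality, as Goldstein, Nourdin and Peccati did for conic intrinsic volumes [21]. Fix $x,\theta\in\mathbb R$ and take
$$
u=\frac{x\sqrt v}{2m},\qquad\zeta=\frac\theta{\sqrt v}.
$$
As $m\to\infty$, the error term in (C.4) tends to zero.

By (5) and (C.1), $\operatorname{Var}\psi_{t/z}=(1+o(1))\operatorname{Var}\psi_{t_p}$, and this is of order $m$. Also $E|y_{t/z}|^4=O(m^2)$. By (G4), the standardized $\psi_{t/z}$ converges in law to $N(0,1)$. By (C.3), its Laplace transform converges locally uniformly as well. Hence
$$
\Lambda=2\zeta^2\operatorname{Var}\psi_{t_p}+o(1).
$$
Since $2\operatorname{Var}\psi_{t_p}-a=v/2$, equation (C.4) gives
$$
\log E\exp\Big(\theta\,\frac{S_t-p}{\sqrt v}\Big)\longrightarrow x\theta+\frac{\theta^2}2 .
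$$
Thus $(S_t-p)/\sqrt v\to N(x,1)$ in law, and $\Pr[V_p<t]=\Pr[T_t>p]\to\Phi(x)$. This says that $(m/\sqrt v)\log(\varepsilon/\varepsilon_*)\to N(0,1)$, which proves (b).

### C.4. The optimal portfolio

Part (a) is trivial for bounded $\lambda$ once $C$ is large, so let $1\le\lambda\le c\sqrt m$. Put
$$
I=\{t:|\log(t/t_p)|\le\lambda/\sqrt m\},\qquad\hat w=P_K(-\tau g).
$$
For $t\in I$, let $\mathcal G_t$ be the event on which
$$
|D_t-\sqrt p|\le C\lambda,\quad|M_t-m|\le C\lambda\sqrt m,\quad|h(\hat w)-Eh(\hat w)|\le\lambda\tau,\quad|\hat w-\bar w|\le\mathcal E+\lambda\tau .
$$
As functions of $g$, the variable $D_t$ is 1-Lipschitz and $\hat w$ is $\tau$-Lipschitz. So (G1), (C.2), (C.3) and $m\le p$ give $\Pr[\mathcal G_t^c]\le Ce^{-c\lambda^2}$.

If $c$ is small enough, then on $\mathcal G_t$ we have $m/2\le M_t\le2m$. By Proposition 1,
$$
\omega_t=P_K(-z\tau g)\qquad\text{with}\qquad z=\frac t{t_p}\cdot\frac m{M_t}=1+O\Big(\frac\lambda{\sqrt m}\Big).
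$$
Also $|\omega_t|=z\tau D_t$. Using (4), we see that on $\mathcal G_t$ the point $w=\omega_t$ satisfies
$$
\Big|\frac{|w|^2}{p\tau^2}-1\Big|\le\frac{C\lambda}{\sqrt m},\qquad|h(w)-Eh(\hat w)|\le C\lambda\Big(\tau+\frac{\mathcal E}{\sqrt m}\Big).\tag{C.6}
$$

Let $\mathcal B$ be the set of points $w$ that violate (C.6). By (12) and the Cauchy–Schwarz inequality,
$$
\Pr[w_p\in\mathcal B,\ V_p\in I]\le\int_I\sqrt{m(t)\Pr[\mathcal G_t^c]}\,\frac{dt}t\le C\lambda e^{-c\lambda^2}.\tag{C.7}
$$

Finally, let $K$ be a polytope. Apply (13) to the event
$$
\{V_p\in I,\ |p-1-d(w_p)-m|>C'\lambda\sqrt m\},
$$
with $C'$ large. On $\mathcal G_t$, each index $k=p-1-d(\omega_t)$ that contributes satisfies $|k-M_t|\ge\lambda\sqrt m$. Stirling's formula then gives $2M_t\,\mathsf P(M_t;k)\le C\sqrt m\,e^{-c\lambda^2}$. Off $\mathcal G_t$ we use the bound $\sqrt{M_t}$, as in (C.7). Integrating over $I$ shows that this event also has probability at most $C\lambda e^{-c\lambda^2}$.

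Combine these bounds with (C.5), and note that $\hat w\overset d=P_K(\tau g)$. Absorbing the factor $\lambda$ into the exponential and rescaling $\lambda$ by a constant proves (a). ∎
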